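# A sharp average-case lower bound for one step of the singular space method over the complex numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular space method for the structured distance to singularity moves from a singular matrix $M$ to the best structured matrix in a linear space of singular matrices through $M$. Nyman proved that spaces defined by a rectangular zero block attain the best possible step. We determine how good this step can be on average. Let $M\in\mathbb C^{n\times n}$ have rank $n-1$, and let the input be $M$ plus standard complex Gaussian structured noise. We assume a nondegeneracy condition, which always holds for unstructured, symmetric, Toeplitz and Hankel matrices. The squared distance left by the best zero block with at most $w$ columns then stochastically dominates an explicit first-passage time, whose mean is $(1+o(1))(n/w+\log n)$. For every $n$ and $w$, a family of structures attains this bound in the limit. In particular, the best singular space leaves a mean squared distance of at least $1+\frac12+\dots+\frac1n$, while the true mean squared distance is at most $1$. We also prove Nyman's conjecture on the directions missed by complex singular spaces.

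## 1. Introduction

Let $\mathcal T\subseteq\mathbb C^{n\times n}$ be a linear space of structured matrices. The structured distance to singularity of $A\in\mathcal T$ is the Frobenius distance from $A$ to the singular matrices in $\mathcal T$. Recent methods for computing it include variable projection [8] and a Newton iteration [7]; see [14] for a survey.

Nyman [15] proposed a method based on *singular spaces*, which are linear spaces whose elements are all singular. A step chooses a singular space $S$ through the current singular matrix $M$ and projects $A$ onto $\mathcal T\cap S$, possibly with regularization. By [15, Theorem 3.9], the best step is attained by a space defined by a zero block whose side lengths sum to $n+1$. We call the number of columns of the block its *width*. That theorem leaves open how much the best step gains and how wide its block must be. The experiments in [15] use blocks with a side of length one or two.

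In this paper, we study both questions when $M$ has rank $n-1$ and $A-M$ is a standard complex Gaussian element of $\mathcal T$. We assume that the pair $(\mathcal T,M)$ is nondegenerate (Definition 2.3). For each $n$ and each width bound $w$, we find the optimal lower bound on the distribution of the remaining distance (Theorems 3.6 and 3.7), and we compute its asymptotic size (Theorem 4.1). The consequences for the mean are as follows, where "sharp" refers to the infimum over nondegenerate pairs.

| Search set within $\mathcal T$ | Mean squared distance from $A$ |
|---|---|
| Matrices sharing the null vector of $M$ | $n$ |
| All zero blocks aligned with an SVD of $M$ | at least $(1-0.9^n)\,n/5$ |
| All zero-block spaces through $M$ of width at most $w$ | at least $(1+o(1))(n/w+\log n)$, sharp |
| All singular spaces through $M$ | at least $1+\frac12+\dots+\frac1n$, sharp |
| All singular matrices | at most $1$ |

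Nondegeneracy is a structured version of [15, Proposition 2.13]. That result was proved over $\mathbb R$ and conjectured over $\mathbb C$, and we prove the conjecture in Proposition 2.2.

The closest earlier lower bounds are the estimates for tubes around complex varieties in [2, 5]. They depend only on degree and dimension, whereas our argument uses the orders to which polynomials can vanish on the variety.

Several ingredients come from earlier work. The division of singular pencils by block shape appears in [3, 19]. Lemma 3.2 is an elementary case of the "forbidden region" principle for partial Bergman kernels [1, 17, 18]. Measuring vanishing orders by products of minors follows [4], and degenerating to antidiagonal monomials follows [11]. The asymptotic analysis starts from a limit theorem of O'Connell [16]. The main new ingredients are the polynomial basis of Proposition 3.5 and the structures of Theorem 3.7.

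### Notation

Throughout, $n\ge2$. A *standard Gaussian* vector in a Hermitian space has independent complex normal coordinates $g_i$ in an orthonormal basis, with $\mathbb E|g_i|^2=1$. Each $|g_i|^2$ is then a standard exponential variable.

| Notation | Description |
|---|---|
| $[k]$, $H_k$ | The set $\{1,\dots,k\}$ and the sum $1+\frac12+\dots+\frac1k$. |
| $e_i$, $e_{r,c}$ | Standard basis vectors and matrices. |
| $N_{I,J}$ | The submatrix with rows $I$ and columns $J$. |
| $N[j,c]$ | The entry $N_{j+1-c,\,c}$, on antidiagonal $j$ and in column $c$, for $1\le c\le j\le n$. |
| $M_0$ | The matrix $\operatorname{diag}(0,1,\dots,1)$. |
| $X\succeq Y$ | $\mathbb P(X\le t)\le\mathbb P(Y\le t)$ for all $t$. |

## 2. Singular spaces through a singular matrix

In this section, we describe the matrices that one step can reach. Section 2.1 sorts them by width, and Section 2.2 studies the directions that no step can take.

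### 2.1. Zero-block spaces of a given width

In coordinate-free form, a zero-block space of width $k$ is
$$\mathcal Z(V,W)=\{N: NV\subseteq W\},\qquad \dim V=k,\quad\dim W=k-1.$$
Let $M$ have rank $n-1$. Let $\mathcal C_k(M)$ be the union of the zero-block spaces of width $k$ that contain $M$, and put $\mathcal C_{\le w}(M)=\bigcup_{k\le w}\mathcal C_k(M)$. Write
$$\det(M+\lambda N)=\sum_{j=1}^n f_j(N)\lambda^j .$$
The union of all singular spaces through $M$ is $\mathcal C(M)=\{f_1=\dots=f_n=0\}$. Every singular space of dimension at most two lies in a zero-block space [15, Lemma 2.12]. Hence $\mathcal C(M)=\mathcal C_{\le n}(M)$.

These sets are compatible with the maps $N\mapsto XNY$ for invertible $X,Y$. In arguments that do not involve the norm, we may therefore take $M=M_0$.

**Lemma 2.1.** *The set $\mathcal C_k(M)$ is an irreducible algebraic cone of dimension $n^2-n$. Moreover, $\mathcal C_k(M)^T=\mathcal C_{n+1-k}(M^T)$.*

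*Proof.* The space $\mathcal Z(V,W)$ contains $M_0$ exactly when $W\subseteq\operatorname{span}(e_2,\dots,e_n)$ and $V=\mathbb Ce_1\oplus W$. The pairs $(W,N)$ with $N\in\mathcal Z(V,W)$ thus form a vector bundle over a Grassmannian, of total dimension
$$(k-1)(n-k)+n^2-k(n+1-k)=n^2-n .$$
Its projection $\mathcal C_k(M_0)$ is closed and irreducible. Since $V$ contains $e_1$ and is invariant under $N$, the fibre over $N=\sum_{i<k}e_{i+1,i}$ is a single point. The projection therefore preserves dimension. Finally, transposition exchanges the side lengths of a block. ∎

### 2.2. Directions missed by all singular spaces

The following proposition proves the conjecture stated before [15, Proposition 2.13]. The use of principal minors is familiar from inverse eigenvalue problems [6].

**Proposition 2.2.** *Let $M\in\mathbb C^{n\times n}$ have rank $r<n$. There is an $n$-dimensional subspace $\mathcal L$ such that $(M+\mathcal L)\cap S=\{M\}$ for every linear space $S\ni M$ of matrices of rank at most $r$. If $r=n-1$, no subspace of larger dimension has this property.*

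*Proof.* After changes of bases, we may assume that $M=UU^T$, where $U$ is a real $n\times r$ Vandermonde matrix with distinct nodes. All principal minors of $M$ of order at most $r$ are then nonzero. Let $\mathcal L$ be the space of diagonal matrices, and let $N=\operatorname{diag}(t)\ne0$. Choose $I\subseteq[n]$ with $|I|=r+1$ such that $K=I\cap\operatorname{supp}t$ is nonempty. The coefficient of $\lambda^{|K|}$ in $\det(M+\lambda N)_{I,I}$ is
$$\det M_{I\setminus K,I\setminus K}\prod_{i\in K}t_i\neq0 .$$
Thus some $M+\lambda N$ has rank greater than $r$, so $M+N\notin S$. For the last claim, the matrices sharing a null vector with $M$ form a singular space of codimension $n$. ∎

Our hypothesis is that the same statement holds inside the structure.

**Definition 2.3.** Let $M\in\mathcal T$ have rank $n-1$. The pair $(\mathcal T,M)$ is *nondegenerate* if $\mathcal T$ contains an $n$-dimensional subspace $\mathcal L$ with $\mathcal L\cap\mathcal C(M)=\{0\}$.

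**Proposition 2.4.** *Let $M\in\mathcal T$ have rank $n-1$. The pair $(\mathcal T,M)$ is nondegenerate in each of the following cases.*

1. *$\mathcal T$ contains the diagonal matrices, and all proper principal minors of $M$ are nonzero.*
2. *$\mathcal T=\operatorname{span}\{x(z)y(z)^T:z\in\mathbb C^q\}$, where each of $x$ and $y$ is a vector of $n$ linearly independent polynomials.*

*Proof.* The first case is contained in the proof of Proposition 2.2.

In the second case, put $R(z)=x(z)y(z)^T$. Since $\operatorname{adj}M$ has rank one, $f_1(R(z))=y(z)^T(\operatorname{adj}M)x(z)$ is a product of two nonzero polynomials. Moreover,
$$f_k(M+sN)=\tbinom{n-1}{k-1}f_1(N)\,s+O(s^2),$$
so no $f_k$ vanishes identically on $\mathcal T$. Let $F_k$ be the symmetric multilinear form associated with $f_k$. The matrices $R(z)$ span $\mathcal T$, so $F_k(R(z_1),\dots,R(z_k))$ is a nonzero polynomial. We can therefore choose $R_i=R(z_i)$, $i\in[n]$, such that $F_{|K|}((R_i)_{i\in K})\ne0$ for every nonempty $K\subseteq[n]$.

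Let $t\in\mathbb C^n$ have support $K$, with $|K|=k\ge1$. Since each $R_i$ has rank one, $f_k(\sum t_iR_i)$ is affine in each $t_i$. Hence it equals $k!\,F_k((R_i)_{i\in K})\prod_{i\in K}t_i\ne0$. We may take $\mathcal L=\operatorname{span}(R_1,\dots,R_n)$. ∎

The second case covers unstructured, complex symmetric, Hankel and Toeplitz matrices. For the last two, take $x=(1,z,\dots,z^{n-1})^T$ and let $y$ be $x$ or its reversal. The first case applies to sparsity patterns.

## 3. The best possible step

Section 3.1 sets up the problem. Section 3.2 reduces it to the construction of polynomials with high vanishing orders, which is carried out in Section 3.3. Sections 3.4 and 3.5 prove the lower bound and its sharpness.

### 3.1. Problem statement

Fix $M\in\mathcal T$ of rank $n-1$, and let $A=M+G$, where $G$ is a standard Gaussian element of $\mathcal T$. Since $M$ can be rescaled, this model includes arbitrarily small relative noise. The best step of width at most $w$ leaves the distance
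$$d_w=\operatorname{dist}\big(A,\mathcal T\cap\mathcal C_{\le w}(M)\big)=\operatorname{dist}\big(G,\mathcal T\cap\mathcal C_{\le w}(M)\big).$$
In particular, $d_n$ is the distance left by the best of all singular spaces through $M$.

For comparison, let $d_*$ be the structured distance to singularity of $A$. Klartag [10, Corollary 1.2] proved that, for an entire function vanishing at the origin, the $r$-neighbourhood of its zero set has at least the Gaussian measure of the $r$-neighbourhood of a complex hyperplane through the origin. Applied to $N\mapsto\det(M+N)$ on $\mathcal T$, this gives $\mathbb E\,d_*^2\le1$.

**Remark 3.1.** The regularized step in [15] minimizes $\|\Delta\|_F^2+\varepsilon^{-1}\|A+\Delta-B\|_F^2$ over $\Delta\in\mathcal T$ and $B\in S$. Eliminating $\Delta$ shows that its best value over widths at most $w$ is
$$\min_{B\in\mathcal C_{\le w}(M)}\ \frac{\|A-\operatorname{Proj}_{\mathcal T}B\|_F^2}{1+\varepsilon}+\frac{\|\operatorname{Proj}_{\mathcal T^\perp}B\|_F^2}{\varepsilon}.$$
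Since $\mathcal C_{\le w}(M)$ is closed, this tends to $d_w^2$ as $\varepsilon\to0$. In the unstructured case, it equals $d_w^2/(1+\varepsilon)$ for every $\varepsilon>0$.

We now define the quantity that bounds $d_w^2$. We call the set of matrix positions $(r,c)$ with $r+c\le n+1$ the *triangle*. A *path* is a sequence $a=(a_1,\dots,a_n)$ with $a_j\in[j]$. It visits the position $[j,a_j]$ on each antidiagonal of the triangle. For any finite sequence $a$, let $\operatorname{asc}(a)$ be the number of indices $j$ with $a_{j+1}>a_j$. For a nonnegative $n\times n$ array $\alpha$, put
$$\ell_w(\alpha)=\min\Big\{\sum_{j=1}^n\alpha[j,a_j]:\ a\text{ is a path with }\operatorname{asc}(a)<w\Big\}.$$
The first-passage time $L_{n,w}$ is $\ell_w(\xi)$, where $\xi$ has independent standard exponential entries.

### 3.2. Distances and vanishing orders

A polynomial *vanishes to order at least $s$* on a set if its Taylor expansion at each point of the set has no terms of degree less than $s$. The hypothesis of the next lemma does not involve the inner product.

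**Lemma 3.2.** *Let $\mathcal X\ne\{0\}$ be an algebraic cone in $\mathbb C^p$. Let $\ell:[0,\infty)^p\to[0,\infty)$ be continuous and homogeneous of degree one. Suppose that there are linearly independent forms $P_\alpha$, $\alpha\in\mathbb Z_{\ge0}^p$, such that $P_\alpha$ has degree $|\alpha|=\sum_i\alpha_i$ and vanishes to order at least $\ell(\alpha)$ on $\mathcal X$. Then, for every Hermitian inner product on $\mathbb C^p$, the corresponding distance and standard Gaussian vector $G$ satisfy*
$$\operatorname{dist}(G,\mathcal X)^2\succeq\ell(\xi),$$
*where $\xi$ has independent standard exponential entries.*

*Proof.* Let $z$ be uniform on the unit sphere, and put $s(z)=\operatorname{dist}(z,\mathcal X)^2$. Let $D_k$ be the dimension of the space of forms of degree $k$, and give this space the norm $\|P\|^2=D_k\,\mathbb E|P(z)|^2$. In any orthonormal coordinates $y$, the forms $\sqrt{k!/\beta!}\;y^\beta$ with $|\beta|=k$ are an orthonormal basis.

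Fix $u>0$. Let $E_k$ be the span of the $P_\alpha$ with $|\alpha|=k$ and $\ell(\alpha)>uk$, and define
$$K_k(z)=\max\{|P(z)|^2:P\in E_k,\ \|P\|\le1\}.$$
This is the sum of $|P(z)|^2$ over an orthonormal basis of $E_k$. Hence $\mathbb E K_k(z)=\dim E_k/D_k$.

For fixed $z$, choose orthonormal coordinates whose first axis lies in $\mathcal X$ and for which $|z_1|^2=1-s(z)$. A form in $E_k$ contains only monomials with $k-\beta_1>uk$. Summing over all such monomials gives
$$K_k(z)\le\sum_{i>uk}\binom ki s(z)^i(1-s(z))^{k-i}.$$
The right-hand side is at most one, and it tends to zero as $k\to\infty$ if $s(z)<u$. Let $\zeta$ be uniform on the standard simplex. Counting lattice points, we obtain
$$\mathbb P(\ell(\zeta)>u)\le\liminf_{k\to\infty}\frac{\dim E_k}{D_k}\le\mathbb P(s(z)\ge u).$$
Since $u$ is arbitrary, $s(z)\succeq\ell(\zeta)$. Multiplying both variables by an independent sum of $p$ standard exponentials gives the laws of $\operatorname{dist}(G,\mathcal X)^2$ and $\ell(\xi)$. ∎

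### 3.3. Polynomials vanishing on zero-block spaces

In this subsection, $M=M_0$. Give the variable $N_{r,c}$ the weight $\omega(r+c)$, where
$$\omega(s)=2ns+\psi(s),\qquad\psi(s)=\max(n+1-s,0)^2 .$$
For $s\ge2$, the function $\omega$ is strictly increasing and convex. Its second difference $\omega(s-1)-2\omega(s)+\omega(s+1)$ is positive for $s\le n+1$.

If a polynomial has a unique monomial of least total weight, we call it the *leading monomial*. Leading monomials multiply when polynomials are multiplied. All leading coefficients below are $\pm1$.

**Lemma 3.3.** *In a minor $\det N_{I,J}$, the antidiagonal term has least weight. It is the only such term if all its entries lie in the triangle. Consequently, the leading monomial of $f_j$ is $\prod_{c\le j}N[j,c]$.*

*Proof.* Any other term can be turned into the antidiagonal term by exchanges $N_{r,c}N_{r',c'}\mapsto N_{r,c'}N_{r',c}$ with $r<r'$ and $c<c'$. An exchange lowers the weight by a sum of second differences of $\omega$, one of which is taken at $r+c+1$. If the antidiagonal lies in the triangle, the last exchange has $r+c+1\le r+c'\le n+1$, so its decrease is strict.

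The form $f_j$ is the sum of the principal minors of order $j$ that contain the index $1$. Since $\omega$ is strictly increasing, the index set $[j]$ gives the unique lightest antidiagonal. ∎

The forms $f_j$ do not distinguish between widths. For this we need further minors. A *staircase of length $m$* consists of integers $k_1=1,k_2,\dots,k_m,k_{m+1}=n$ and sets $R_t\subseteq[k_{t+1}]$ with $|R_t|=k_t$ for $t\in[m]$, such that the antidiagonal of each $N_{R_t,[k_t]}$ lies in the triangle.

**Lemma 3.4.** *For each staircase of length $m$, there is a form $Q$ whose leading monomial is the product of the antidiagonal monomials of the matrices $N_{R_t,[k_t]}$, and which vanishes to order at least $m-w+1$ on $\mathcal C_{\le w}(M_0)$ for every $w$.*

*Proof.* Consider the block Toeplitz matrix
$$\mathbf B(N)=\begin{bmatrix}M_0&&\\ N&\ddots&\\ &\ddots&M_0\\ &&N\end{bmatrix},$$
with block rows $0,\dots,m$ and block columns $1,\dots,m$. Put $R_0=\emptyset$ and $K_t=[k_{t+1}]\setminus R_t$ for $0\le t\le m$. Delete the rows $K_t$ from block row $t$. This removes $n$ rows in total. Let $Q$ be the determinant of the resulting square matrix.

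Suppose that $M_0,N\in\mathcal Z(V,W)$ with $\dim V=k\le w$. Then $\mathbf B(N)$ maps $V^m$ into $W^{m+1}$, so its nullity is at least
$$mk-(m+1)(k-1)\ge m-w+1.$$
The determinant vanishes to order at least $s$ at a matrix of nullity $s$. This proves the claim on the order.

We next expand $Q$. Suppose that a term takes its entries of $N$ from the rows $R'_t$ of block row $t$, where $R_0'=\emptyset$. The other remaining rows of this block row must use the ones in $M_0$. This leaves the columns $K_t\cup R'_t$ for the next copy of $N$. Therefore,
$$Q=\sum\pm\prod_{t=1}^m\det N_{R'_t,\;K_{t-1}\cup R'_{t-1}},$$
where the sum runs over $R'_t\subseteq[n]\setminus K_t$ with $|R'_t|=k_t$ and $1\in K_t\cup R'_t$. The choice $R'_t=R_t$ is allowed, and $R_t$ consists of the $k_t$ smallest elements of $[n]\setminus K_t$. Any other choice weakly increases all the ordered row and column indices and strictly increases one of them. Lemma 3.3 now gives the leading monomial. ∎

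The following proposition is the central step of the proof. It adapts the classical packing of cuts by the level sets of a shortest-path potential.

**Proposition 3.5.** *For every $w\in[n]$ and $\alpha\in\mathbb Z_{\ge0}^{n\times n}$, there is a form $P_\alpha$ with leading monomial $N^\alpha=\prod N_{r,c}^{\alpha_{r,c}}$ that vanishes to order at least $\ell_w(\alpha)$ on $\mathcal C_{\le w}(M_0)$.*

*Proof.* It suffices to find a form with this vanishing order whose leading monomial divides $N^\alpha$. Put $g(k)=\ell_{k+1}(\alpha)$ for $k\ge0$.

*Step 1: the nonincreasing sequence $g$ is convex.* A path $a$ has at most $k$ ascents exactly when it has a nonincreasing integer lift $y_j\equiv a_j\pmod n$ with $y_1=1$ and $y_n\ge1-kn$. Let $y$ and $z$ be such lifts of optimal paths for $k-1$ and $k+1$. The sequences $\max(y_j-n,z_j)$ and $\min(y_j,z_j+n)$ are then lifts of paths with at most $k$ ascents. Together they visit the same positions as the original two paths, with multiplicity. Hence $2g(k)\le g(k-1)+g(k+1)$.

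Put $\mu=g(w-1)-g(w)$, a nonnegative integer. By convexity, $g(k)+\mu k$ is smallest at $k=w-1$. Minimizing over all paths, we get
$$\Lambda:=\min_a\Big(\sum_j\alpha[j,a_j]+\mu\operatorname{asc}(a)\Big)\ge\ell_w(\alpha)+\mu(w-1).\tag{3.1}$$
If $\mu=0$, the form $\prod_jf_j^{\min_c\alpha[j,c]}$ vanishes to order at least $\Lambda$, and we are done by Lemma 3.3. From now on, assume that $\mu\ge1$.

*Step 2: a potential.* For $0\le j\le n$ and $c\in[j+1]$, define
$$\pi_j(c)=\min_{a_1,\dots,a_j}\Big(\sum_{i\le j}\alpha[i,a_i]+\mu\operatorname{asc}(a_1,\dots,a_j,c)\Big),$$
where $a_i\in[i]$. Then $\pi_0(1)=0$ and $\pi_n(1)=\Lambda$, and $\pi_j(c)$ is nondecreasing in $c$. For $1\le c\le j$, we also have
$$\pi_{j-1}(c)\le\pi_j(c)\le\pi_{j-1}(c)+\alpha[j,c],\qquad\pi_j(j+1)=\pi_j(1)+\mu.\tag{3.2}$$
The first inequality holds because deleting $a_j$ cannot increase the number of ascents. The second follows by choosing $a_j=c$. The equality holds because appending $j+1$ always creates an ascent, while appending $1$ never does.

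*Step 3: level sets.* Fix a level $h\in[\Lambda]$. Call a column $c\in[n]$ *active* if $\pi_{c-1}(c)<h$. Since $\pi_n(c)\ge\Lambda$, each active column has a unique index $j=J(h,c)\ge c$ with
$$\pi_{j-1}(c)<h\le\pi_j(c).$$
We say that level $h$ *selects* the position $[j,c]$. By (3.2), this position is selected by at most $\alpha[j,c]$ levels.

Column $1$ is always active. By (3.2), a column $c\ge2$ is active exactly when $\pi_{c-1}(1)<h-\mu$. The active columns therefore form the set $[k(h)]$, where
$$k(h)=1\quad\text{if }h\le\mu,\qquad k(h)=J(h-\mu,1)\quad\text{if }h>\mu.$$
Since $\pi_j(c)$ is nondecreasing in $c$, the index $J(h,c)$ is nonincreasing in $c$. The selected rows $J(h,c)+1-c$ are thus strictly decreasing in $c$. They form a set $R(h)\subseteq[J(h,1)]$ of size $k(h)$, and the selected positions are the antidiagonal of $N_{R(h),[k(h)]}$. If $h+\mu\le\Lambda$, then $R(h)\subseteq[k(h+\mu)]$.

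It follows that the levels in each residue class modulo $\mu$ form a staircase. There are at most $\mu$ staircases, and their lengths sum to $\Lambda$. Multiply the corresponding forms from Lemma 3.4. The leading monomial of the product divides $N^\alpha$. Its vanishing order is at least $\Lambda-\mu(w-1)$, which is at least $\ell_w(\alpha)$ by (3.1). ∎

### 3.4. The lower bound

**Theorem 3.6.** *Let $(\mathcal T,M)$ be nondegenerate, and let $A-M$ be a standard complex Gaussian element of $\mathcal T$. Then*
$$d_w^2\succeq L_{n,w}\qquad\text{for every }w\in[n].$$
*In particular, the best singular space through $M$ satisfies*
$$\mathbb P(d_n^2\le t)\le(1-e^{-t})^n\quad(t\ge0),\qquad\mathbb E\,d_n^2\ge H_n .$$

*Proof.* Put $\mathcal X=\mathcal C_{\le w}(M)$. The forms of Proposition 3.5 have distinct leading monomials, so they are linearly independent. After the changes of bases taking $M_0$ to $M$, Lemma 3.2 applies to $\mathcal X$ with $\ell=\ell_w$. We use the norm
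$$\|N\|_\varepsilon^2=\|\operatorname{Proj}_{\mathcal T}N\|_F^2+\varepsilon^{-1}\|\operatorname{Proj}_{\mathcal T^\perp}N\|_F^2 .$$
Let $G'$ be an independent standard Gaussian element of $\mathcal T^\perp$. Then $G+\sqrt\varepsilon\,G'$ is standard Gaussian for this norm, so
$$\operatorname{dist}_\varepsilon(G+\sqrt\varepsilon\,G',\mathcal X)^2\succeq L_{n,w}.\tag{3.3}$$

Let $\mathcal L$ be as in Definition 2.3. The fibres of the quotient map $\mathcal X\to\mathbb C^{n\times n}/\mathcal L$ are bounded, since an unbounded sequence in a fibre would give, after normalization, a nonzero limit point in $\mathcal X\cap\mathcal L$. Being algebraic, the fibres are finite. By Lemma 2.1, $\mathcal X$ has pure dimension $n^2-n$. A holomorphic map with finite fibres from an analytic set of pure dimension $d$ to $\mathbb C^d$ is open [9, Chapter 5]. The quotient map is therefore open. Since $\mathcal L\subseteq\mathcal T$, the map $\operatorname{Proj}_{\mathcal T^\perp}:\mathcal X\to\mathcal T^\perp$ is open as well.

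Fix $G$ and $G'$, and let $B\in\mathcal X\cap\mathcal T$ be nearest to $G$. By openness, there are $B_\varepsilon\in\mathcal X$ for small $\varepsilon$ such that $B_\varepsilon\to B$ and $\operatorname{Proj}_{\mathcal T^\perp}B_\varepsilon=\sqrt\varepsilon\,G'$. Hence
$$\limsup_{\varepsilon\to0}\operatorname{dist}_\varepsilon(G+\sqrt\varepsilon\,G',\mathcal X)\le\|G-B\|_F=d_w.$$
Fatou's lemma and (3.3) give $\mathbb P(d_w^2<t)\le\mathbb P(L_{n,w}\le t)$ for all $t$. The first claim follows by right continuity.

For $w=n$, every path is allowed. Thus $L_{n,n}=\sum_j\min_c\xi[j,c]$ is a sum of independent exponentials with means $1,\frac12,\dots,\frac1n$. This is the law of the maximum of $n$ independent standard exponentials. ∎

For $w=1$, equality holds, since $\mathcal T\cap\mathcal C_1(M)$ is a subspace of codimension $n$ in $\mathcal T$. The nondegeneracy assumption cannot be dropped: if $\mathcal T$ is the space of diagonal matrices and $M=M_0$, then $\mathbb E\,d_w^2=1$ for all $w$.

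### 3.5. Sharpness

The next theorem shows that Theorem 3.6 cannot be improved for any size, any width or any quantile.

**Theorem 3.7.** *For each $n\ge2$, there are nondegenerate pairs $(\mathcal T_\tau,M_\tau)$, defined for small $\tau>0$, for which $d_w^2\to L_{n,w}$ in distribution and $\mathbb E\,d_w^2\to\mathbb EL_{n,w}$ as $\tau\to0$, for every $w\in[n]$.*

*Proof.* *Construction.* Let $\mathcal U$ be the space of matrices $x$ that are supported on the triangle and have $x_{1,1}=0$. Extend $x$ to a matrix $\hat x$ by reflection in the main antidiagonal, so that $\hat x_{r,c}=\hat x_{n+1-c,n+1-r}=x_{r,c}$ for $r+c\le n+1$. With $D=\operatorname{diag}(\tau^{-2nr})_{r\in[n]}$, define
$$N_\tau(x)=\big(\tau^{\omega(r+c)}\hat x_{r,c}\big),\qquad B_\tau(x)=DN_\tau(x)D=\big(\tau^{\psi(r+c)}\hat x_{r,c}\big),$$
$$M_\tau=\tau^{4n^2}DM_0D,\qquad\mathcal T_\tau=\mathbb Ce_{1,1}+B_\tau(\mathcal U)+\mathbb CM_\tau .$$
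Then $B_\tau(x)\in\mathcal C_k(M_\tau)$ exactly when $N_\tau(x)\in\mathcal C_k(M_0)$. Below, the forms $f_j$ refer to $M_0$.

Suppose that a form $P$ has leading monomial $N^\alpha$, of weight $\kappa$ and supported on the triangle. Then the *rescaled form* $\tau^{-\kappa}P(N_\tau(x))$ is a polynomial in $(\tau,x)$, and it equals $\pm x^\alpha$ at $\tau=0$.

*Nondegeneracy.* Let $\mathcal L$ be spanned by $e_{1,1}$ and the matrices $B_\tau(x)$ with $x[j,c]=y_j$ for $2\le j\le n$. It has dimension $n$. An element of $\mathcal L\cap\mathcal C(M_\tau)$ has zero $(1,1)$ entry, and its vector $y$ is a common zero of the rescaled forms $f_2,\dots,f_n$. These are homogeneous in $y$ and converge to $\pm y_2^2,\dots,\pm y_n^n$ uniformly on the unit sphere. Hence $y=0$ if $\tau$ is small.

*Each path gives a step.* Let $a$ be a path with $k-1$ ascents. Let $x\in\mathcal U$ vanish, within the triangle, exactly at the positions visited by $a$. At $\tau=0$, the rescaled forms $f_2,\dots,f_n$ are $\pm\prod_cx[j,c]$. They vanish at $x$, and their Jacobian with respect to the variables $x[j,a_j]$, $j\ge2$, is diagonal and invertible. The implicit function theorem gives $x(\tau)\to x$ in $\mathcal U$ with $N_\tau(x(\tau))\in\mathcal C(M_0)$.

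We claim that $N_\tau(x(\tau))\in\mathcal C_{\le k}(M_0)$ for small $\tau$. Otherwise $k<n$, and by Lemma 2.1 the transpose $N_\tau(x(\tau)^T)$ lies in $\mathcal C_{\le n-k}(M_0)$ along a sequence $\tau\to0$. The zeros of $x^T$ in the triangle form the path $a'_j=j+1-a_j$. This path ascends exactly where $a$ does not, so it has $n-k$ ascents.

Let $\alpha$ be the indicator array of the nonzero entries of $x^T$. Every path with fewer than $n-k$ ascents differs from $a'$, so $\ell_{n-k}(\alpha)\ge1$. Proposition 3.5 gives a form $P_\alpha$ that vanishes on $\mathcal C_{\le n-k}(M_0)$. Rescaling and letting $\tau\to0$ yields $(x^T)^\alpha=0$, which is a contradiction.

*Passing to the limit.* As $\tau\to0$, we have $M_\tau\to e_{n,n}$. The entries of $B_\tau(x)$ above the main antidiagonal tend to zero, and the others do not change. The map
$$(s,x,s')\mapsto se_{1,1}+B_\tau(x)+s'M_\tau$$
therefore converges to an isometry. Its polar factor is an isometry onto $\mathcal T_\tau$ with the same limit. We realize $G$ as the image under this factor of a fixed standard Gaussian pair $(g,s')$, where $g=se_{1,1}+x$ is indexed by the triangle.

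Almost surely, $g$ has no zero entries in the triangle. Choose a path attaining $\ell_w(|g|^2)$, where $|g|^2$ is taken entrywise, and set the entries of $g$ on this path to zero. Applying the preceding step to the resulting element of $\mathcal U$ gives matrices $B_\tau(x(\tau))+s'M_\tau\in\mathcal T_\tau\cap\mathcal C_{\le w}(M_\tau)$. Hence, almost surely,
$$\limsup_{\tau\to0}d_w^2\le\ell_w(|g|^2).\tag{3.4}$$
The right-hand side has the law of $L_{n,w}$. Together with Theorem 3.6, this proves convergence in distribution. The means converge because $d_w^2\le\|g\|_F^2+|s'|^2$. ∎

**Remark 3.8.** The logarithmic lower bound is specific to $\mathbb C$. The construction above is real, and (3.4) also holds for real steps and real Gaussian noise. A real standard normal variable satisfies $\mathbb P(|g|>t)\le e^{-t\sqrt{2/\pi}}$. The minimum of $j$ independent squares thus has mean at most $\pi/j^2$. Over $\mathbb R$, we get $\limsup_{\tau\to0}\mathbb E\,d_n^2\le\pi^3/6$ for all $n$.

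## 4. Asymptotic size of the bound

**Theorem 4.1.** *For every sequence $w=w(n)\in[n]$,*
$$\frac{L_{n,w}}{n/w+\log n}\longrightarrow1$$
*in probability and in mean as $n\to\infty$.*

*Proof.* See Appendix A. ∎

Transposition preserves nondegeneracy, so Theorem 3.6 also holds for blocks with at most $w$ rows. By a union bound, blocks with either side of length at most $w$ leave a squared distance of at least $(1-o(1))(n/w+\log n)$, with probability tending to one. In this model, even an optimally chosen $(n-1)\times2$ block improves the squared distance of the null vector step by a factor of at most $2+o(1)$. Reaching order $\log n$ requires both sides to have length $\Omega(n/\log n)$.

The construction in [15, Procedure 3.1] allows all widths. It fixes an SVD $M=U\Sigma V^*$ and uses the spaces $\{B:(U^*BV)_{I,J}=0\}$ with $|I|+|J|=n+1$ and $\Sigma_{I,J}=0$. The following proposition shows that these spaces gain at most a constant factor.

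**Proposition 4.2.** *Under the assumptions of Theorem 3.6, with probability at least $1-0.9^n$, every such space $S$ satisfies $\operatorname{dist}(A,\mathcal T\cap S)^2\ge n/5$.*

*Proof.* The conditions force $I\cap J=\{n\}$ and $I\cup J=[n]$, so there are $2^{n-1}$ spaces. Each meets $\mathcal L$ only at zero, so $\mathcal T\cap S$ has codimension at least $n$ in $\mathcal T$. The squared distance therefore dominates a sum $\Gamma$ of $n$ independent standard exponentials. Markov's inequality for $e^{-4\Gamma}$ gives $\mathbb P(\Gamma\le n/5)\le(e^{4/5}/5)^n$. Since $2e^{4/5}/5<0.9$, a union bound completes the proof. ∎

Much larger gains are available even for a simple sparsity pattern, without the strong scaling used in Theorem 3.7.

**Example 4.3.** Let $\Pi$ be the cyclic shift matrix, let $M=I-\Pi$, and let $\mathcal T$ consist of the matrices $N=\operatorname{diag}(u)-\operatorname{diag}(v)\Pi$. All proper principal minors of $M$ equal one, so the pair is nondegenerate. We have
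$$\det(M+\lambda N)=\prod_i(1+\lambda u_i)-\prod_i(1+\lambda v_i).$$
Thus $N\in\mathcal C(M)$ exactly when $v$ is a permutation of $u$. If $u,v$ are the coordinates of $G$, the best step is the assignment problem
$$d_n^2=\tfrac12\min_{\sigma\in\operatorname{Sym}(n)}\sum_i|u_i-v_{\sigma(i)}|^2 .$$
Ledoux [12] proved that the expected squared 2-Wasserstein distance between the planar Gaussian law and the empirical measure of $n$ samples is $O(\log^2n/n)$. By the triangle inequality, $\mathbb E\,d_n^2=O(\log^2n)$.

## 5. Conclusion and future work

For complex Gaussian noise and nondegenerate pairs, we found the exact limit on what one step of the singular space method can achieve at each block width. The mean squared distance left by the optimal zero-block space can be smaller than that of the null vector step by a factor approaching $n/H_n$, and by no larger factor. Thin blocks of bounded width and blocks aligned with an SVD gain only constant factors.

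These results concern a single step from a matrix $M$ chosen independently of the noise, and they do not bound the number of iterations. It remains open whether unstructured or Toeplitz problems attain the order $n/w+\log n$. The optimal bound over $\mathbb R$ is also open, and by Remark 3.8 it must take a different form.

## Appendix A. Proof of Theorem 4.1

A path with fewer than $w$ ascents consists of at most $w$ nonincreasing pieces. We first estimate the cost of one piece. For independent standard exponentials $\xi_{i,c}$, put
$$F(m,h)=\min_{h\ge c_1\ge\dots\ge c_m\ge1}\ \sum_{i=1}^m\xi_{i,c_i},\qquad\phi(m,h)=\big(\sqrt{m+h}-\sqrt h\big)^2 .$$
O'Connell [16] proved that $F(\lfloor xh\rfloor,h)/h\to(\sqrt{1+x}-1)^2$ in probability as $h\to\infty$, for each $x>0$; see also [13, equations (5.2) and (5.5)]. We need a version that is uniform in $h$.

**Lemma A.1.** *For every $\eta\in(0,1)$, there are $m_0,\gamma>0$ such that, for all $m\ge m_0$ and $h\ge1$,*
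$$\mathbb EF(m,h)\le(1+\eta)\phi(m,h),\qquad\mathbb P\big(F(m,h)\le(1-\eta)\phi(m,h)\big)\le e^{-\gamma m}.$$

*Proof.* Fix an integer $R\ge4$, and first let $h\le Rm$. Then $\phi(m,h)\ge m/(4R+4)$. The variable $F(m,h)$ is monotone in each argument. The limit theorem therefore gives $(F-\phi)/m\to0$ in probability along every sequence with $m\to\infty$ and $h/m\to\rho\in(0,R]$. The case $\rho=0$ follows by comparison with small positive ratios and with $F(m,1)$, which is a sum of $m$ exponentials. Thus $F/\phi\to1$ in probability, uniformly in $h\le Rm$.

The bound $F(m,h)\le F(m,1)$ gives uniform integrability, and hence the estimate for the mean. Writing $\xi_{i,c}=|g_{i,c}|^2$ shows that $\sqrt F$ is a 1-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it falls below its median by $s$ with probability at most $e^{-s^2}$. This gives the tail estimate.

Now let $h>Rm$. Put $K=\lceil h/(Rm)\rceil$ and $h'=\lceil h/K\rceil$. Then $Rm/2\le h'\le Rm$ and $K(h'-1)<h\le Kh'$. Divide the columns into consecutive groups of size $K$. In each row, the minimum over a group is exponential with mean $1/K$. A nonincreasing sequence of columns gives a nonincreasing sequence of groups in $[h']$. Conversely, any choice of columns from a strictly decreasing sequence of groups in $[h'-1]$ is allowed. Subtracting $m-i$ from the $i$th group index turns these sequences into the nonincreasing sequences in $[h'-m]$. Hence
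$$F(m,h'-m)/K\ \succeq\ F(m,h)\ \succeq\ F(m,h')/K.$$
Since $\phi(m,x)=\frac{m^2}{4x}(1+O(m/x))$, both $\phi(m,h'-m)/K$ and $\phi(m,h')/K$ equal $(1+O(1/R))\phi(m,h)$. It remains to choose $R$ large and apply the first case with $\eta/2$. ∎

We now prove Theorem 4.1. Fix $\eta\in(0,1/3)$.

*Upper bound.* Replacing a larger $w$ by $\lfloor n/\sqrt{\log n}\rfloor$ can only increase $L_{n,w}$, and it changes $n/w$ by $o(\log n)$. We may therefore assume that $w\le n/\sqrt{\log n}$. Put
$$h_0=\lfloor\eta w\rfloor,\quad q=w-h_0,\quad\theta=\frac{\sqrt n-\sqrt{h_0}}q,\quad s_i=\sqrt{h_0}+i\theta,\quad h_i=\lfloor s_i^2\rfloor .$$
On each antidiagonal $j\le h_0$, choose the smallest entry. On each interval $h_{i-1}<j\le h_i$, $i\in[q]$, choose the cheapest nonincreasing sequence with values in $[h_{i-1}+1]$. The resulting path has fewer than $w$ ascents.

For large $n$, we have $\theta\ge\sqrt n/(2w)$. If $h_0=0$, then $\theta^2\ge\eta^2n/4$. Otherwise $h_0\ge\eta w/2$, and $2\theta\sqrt{h_0}\ge\sqrt{\eta n/(2w)}$. In both cases, $s_i^2-s_{i-1}^2\ge\theta^2+2\theta\sqrt{h_0}\to\infty$. Lemma A.1 thus applies to every interval. Moreover, uniformly in $i$,
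$$\sqrt{\phi(h_i-h_{i-1},h_{i-1}+1)}=\frac{h_i-h_{i-1}}{\sqrt{h_i+1}+\sqrt{h_{i-1}+1}}\le\frac{s_i^2-s_{i-1}^2+1}{s_i+s_{i-1}}=(1+o(1))\theta .$$
Since $q\theta^2\le n/q$ and $q\ge(1-\eta)w$, we obtain
$$\mathbb EL_{n,w}\le H_n+\frac{1+\eta+o(1)}{1-\eta}\cdot\frac nw.\tag{A.1}$$

*Lower bound.* Now put $h_0=\lfloor\eta n\rfloor$. On the first $h_0$ antidiagonals, every path costs at least $\sum_{j\le h_0}\min_c\xi[j,c]$. This sum has mean $H_{h_0}$ and variance at most $\pi^2/6$, so it is $(1+o(1))\log n$ in probability. This suffices if $w>n/\sqrt{\log n}$. Assume from now on that $w\le n/\sqrt{\log n}$.

For an integer interval $(h,h']$, consider the least cost of a nonincreasing piece of a path on it. This cost has the law of $F(h'-h,h+1)$, and disjoint intervals have independent costs. Call the interval *short* if $h'-h<m_0$. Call it *cheap* if it is not short and its cost is at most $(1-\eta)(\sqrt{h'+1}-\sqrt{h+1})^2$.

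By Lemma A.1, a fixed family of disjoint intervals of total length at least $\eta n$ is entirely cheap with probability at most $e^{-\gamma\eta n}$. The number of families with at most $w$ members is at most $\big(\sum_{q\le w}\binom nq\big)^2=e^{o(n)}$. With probability tending to one, no such family is entirely cheap.

On this event, take any path with fewer than $w$ ascents. Split $(h_0,n]$ into at most $w$ intervals on which it is nonincreasing. For large $n$, the cheap intervals, the short intervals and $(0,h_0]$ have total length at most $3\eta n$. By concavity, their increments $\sqrt{h'+1}-\sqrt{h+1}$ sum to at most $\sqrt{3\eta n}$. The increments of the remaining intervals therefore sum to at least $\sqrt n-1-\sqrt{3\eta n}$. The Cauchy–Schwarz inequality gives, with probability tending to one,
$$L_{n,w}\ge(1-\eta)\log n+(1-\eta)\frac{(\sqrt n-1-\sqrt{3\eta n})^2}{w}.\tag{A.2}$$

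Let $Y_n=L_{n,w}/(n/w+\log n)$. Since $\eta$ is arbitrary, (A.1) gives $\limsup\mathbb EY_n\le1$, and (A.2) gives $\mathbb E(1-Y_n)_+\to0$. Hence $\mathbb E|Y_n-1|=\mathbb EY_n-1+2\,\mathbb E(1-Y_n)_+\to0$. ∎
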